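# On the Convex Generation of Evenly Convex Functions

Claude

*Autonomous unpublished manuscript*

A function on $\mathbb R^n$ is evenly convex when its epigraph is an intersection of open halfspaces. By a theorem of Preiss, which answers a question of Klee, every evenly convex Borel function can be reached from the lower semicontinuous convex functions by iterating monotone sequential limits. We ask whether keeping all the intermediate functions convex costs extra steps. For evenly convex Borel functions of at most three variables, we prove that it costs none. From four variables on, the cost has no countable bound: there are evenly convex indicator functions which need two steps without the convexity requirement, and more than any prescribed countable ordinal with it. For arbitrary convex Borel functions, the same dichotomy occurs one dimension earlier.

*Keywords:* Evenly convex function, convex Borel set, convex generation, exposed face, Baire category

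*2020 Mathematics Subject Classification:* 26B25, 52A20, 26A21, 03E15

## Introduction

Convex analysis works best with closed convex sets and lower semicontinuous (lsc) convex functions, but strict inequalities lead outside these classes. Fenchel [1] therefore introduced the evenly convex sets, that is, the intersections of open halfspaces. Rodríguez and Vicente-Pérez [11] studied the functions with evenly convex epigraph and showed that such a function agrees with its lsc hull on the evenly convex hull of its domain. It may nevertheless be very far from lower semicontinuity, since an open disc together with an arbitrary subset of its boundary is evenly convex. One would like to know how these functions are built from the lsc convex ones.

For sets, this question goes back to Klee [6]. He asked whether every convex Borel set arises from the compact convex sets by iterating countable increasing unions and decreasing intersections. The answer is affirmative in $\mathbb R^2$ (Klee [7]), in $\mathbb R^3$ (Larman [8]) and in every $\mathbb R^n$ (Preiss [9]), and it is negative in infinite dimensions (Holický [3]). Gregoriades [2] gave a uniform version of Preiss's theorem. In a related direction, Holický and Keleti [4] showed that the extreme points of convex $G_\delta$ sets in $\mathbb R^4$ can form sets of arbitrarily high Borel class, whereas in $\mathbb R^3$ they cannot. To our knowledge, none of these results says whether a convex generation can be as short as the shortest unrestricted one.

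In this paper we settle that question, both for convex and for evenly convex functions. The *rank* of a Borel function is the least (ordinal) number of passages to monotone limits that produces it from lsc functions. The *convex rank* is the same number when only convex functions may be used. We prove that:

- the two ranks agree for all evenly convex Borel functions on $\mathbb R^n$ if and only if $n\le 3$;
- they agree for all convex Borel functions on $\mathbb R^n$ if and only if $n\le 2$;
- in the remaining dimensions, the functions of rank two in the class concerned have arbitrarily large countable convex rank.

Rank two is optimal here, because the two ranks agree for convex functions of rank at most one. The lower bounds remain valid if quasiconvex functions and arbitrary pointwise limits are allowed.

Section 1 fixes the notation and deals with rank one. Section 2 contains the positive results, and shows that in $\mathbb R^3$ even convexity cannot be weakened to convexity. Section 3 is devoted to the construction in $\mathbb R^4$. It uses the folding of trees, as in Stallings [12], and ordinal tags, an idea taken from Steel's forcing [13]; no result of those two papers is needed.

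## 1. Preliminaries: Faces and ranks

We write $\operatorname{cl}X$, $\operatorname{bd}X$, $\operatorname{conv}X$, $\operatorname{aff}X$, $\operatorname{rint}X$ and $\operatorname{rbd}X$ for the closure, boundary, convex hull, affine hull, relative interior and relative boundary of $X\subset\mathbb R^n$. The smallest evenly convex set containing $X$ is $\operatorname{eco}X$. A point $x$ lies outside it exactly when some $z$ satisfies $\langle z,y-x\rangle>0$ for all $y\in X$.

Functions take values in $\overline{\mathbb R}=[-\infty,+\infty]$. A function $f$ is convex if its epigraph is convex, and quasiconvex if its sublevel sets are convex. We put $\operatorname{dom}f=\{f<+\infty\}$ and denote the lsc hull of $f$ by $\bar f$. If $f$ is convex, then so is $\bar f$, and $f=\bar f$ outside $\operatorname{rbd}(\operatorname{dom}f)$ [10, Theorems 7.2 and 7.4]. The indicator function $\delta_X$ equals $0$ on $X$ and $+\infty$ elsewhere.

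Faces are understood as in [10, Section 18]. Every face $F$ of a convex set $G$ satisfies $F=G\cap\operatorname{aff}F$. Every point of $G$ lies in the relative interior of exactly one face, namely the smallest face containing it. One-dimensional faces are called *edges*.

Suppose that $h$ is a convex function with $\operatorname{dom}h\subset G$ and that $h'$ is a convex function on a face $F$ of $G$. The function equal to $\max\{h,h'\}$ on $F$ and to $h$ elsewhere is convex, because a segment of $G$ whose relative interior meets $F$ lies in $F$. We say that it is obtained by *raising $h$ on the face $F$*.

The next statement is contained in the characterizations of improper and proper evenly convex functions given in [11].

**Proposition 1.1 ([11, Theorems 2.6 and 2.9]).** *If $f:\mathbb R^n\to\overline{\mathbb R}$ is evenly convex, then $f=\bar f$ on $\operatorname{eco}(\operatorname{dom}f)$.*

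**Corollary 1.2.** *Let $f$ be evenly convex, $G=\operatorname{dom}\bar f$ and $x\in G\setminus\operatorname{dom}f$. Then the smallest face of $G$ containing $x$ does not meet $\operatorname{dom}f$.*

**Proof.** By Proposition 1.1, $x\notin\operatorname{eco}(\operatorname{dom}f)$. So some affine function vanishes at $x$ and is positive on $\operatorname{dom}f$. It is nonnegative on $G\subset\operatorname{cl}(\operatorname{dom}f)$, and its zeros in $G$ form a face which contains $x$ and misses $\operatorname{dom}f$. $\square$

We shall use three hierarchies of functions on $\mathbb R^n$, indexed by the countable ordinals.

- $\mathcal L_0$ is the class of lsc functions. For $\alpha>0$, $\mathcal L_\alpha$ consists of the pointwise limits of monotone (nondecreasing or nonincreasing) sequences in $\bigcup_{\beta<\alpha}\mathcal L_\beta$.
- $\mathcal C_\alpha$ is defined in the same way, starting from the class $\mathcal C_0$ of lsc convex functions.
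- $\mathcal Q_0$ is the class of lsc quasiconvex functions. For $\alpha>0$, $\mathcal Q_\alpha$ consists of the limits of all pointwise convergent sequences in $\bigcup_{\beta<\alpha}\mathcal Q_\beta$.

The classes increase with $\alpha$, and $\mathcal C_\alpha\subset\mathcal L_\alpha\cap\mathcal Q_\alpha$. The union of the $\mathcal L_\alpha$ is the class of Borel functions. For a convex Borel function $f$ we define
$$\operatorname{rank}f=\min\{\alpha\mid f\in\mathcal L_\alpha\},\qquad \operatorname{crank}f=\min\{\alpha\mid f\in\mathcal C_\alpha\},$$
with $\min\emptyset=\omega_1$. Clearly $\operatorname{rank}f\le\operatorname{crank}f$.

Preiss's theorem ([9], or [5, 28.15]) implies that $\operatorname{crank}f<\omega_1$ whenever $f$ is a convex Borel function that agrees with $\bar f$ on its domain. Indeed, one generates $\operatorname{dom}f$ from compact convex sets and replaces each set $K$ that occurs by the function equal to $\bar f$ on $K$ and to $+\infty$ elsewhere. This covers the evenly convex Borel functions and the indicator functions of convex Borel sets.

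**Proposition 1.3.** *The following statements hold in every $\mathbb R^n$:*

(i) *$g\in\mathcal L_1$ if and only if $\{g<c\}$ is an $F_\sigma$ set for every $c\in\mathbb R$.*

(ii) *Every convex function in $\mathcal L_1$ belongs to $\mathcal C_1$.*

(iii) *Every function in $\mathcal L_2$ is the limit of a nondecreasing sequence in $\mathcal L_1$.*

**Proof.** The condition in (i) holds for lsc functions and is preserved by countable infima. Since a supremum of lsc functions is lsc, it holds throughout $\mathcal L_1$.

Conversely, under this condition the strict epigraph
$$\{(x,\lambda)\in\mathbb R^n\times\mathbb R\mid g(x)<\lambda\}=\bigcup_{q\in\mathbb Q}\{g<q\}\times[q,+\infty[$$
is an increasing union of compact sets $K_m$. The functions $g_m(x)=\inf\{\lambda\mid(x,\lambda)\in K_m\}$ are lsc and decrease to $g$. This proves (i).

If $g$ is convex, we may replace $K_m$ by $\operatorname{conv}K_m$, which gives (ii). Finally, (i) shows that $\mathcal L_1$ is closed under nonincreasing limits, whence (iii). $\square$

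## 2. Functions of at most three variables

Our method is to take an arbitrary generation of $f$ and to make every function in it convex by means of a single operator. The convex hull cannot serve, since it does not commute with nondecreasing limits. The following lemma says what is required.

**Lemma 2.1.** *Let $\Phi_1\le\Phi_2\le\cdots$ be order preserving maps which assign a convex function to every function $\mathbb R^n\to\overline{\mathbb R}$. Assume that $\Phi_k(\mathcal L_1)\subset\mathcal L_1$ for all $k$, and that $\Phi=\sup_k\Phi_k$ commutes with pointwise limits of sequences. Then $\Phi(\mathcal L_\alpha)\subset\mathcal C_\alpha$ for every $\alpha\ge2$. Consequently, $\operatorname{crank}f=\operatorname{rank}f$ for every Borel function $f$ with $\Phi(f)=f$.*

**Proof.** Let $g\in\mathcal L_2$, and write $g=\sup_jg_j$ with $(g_j)$ nondecreasing in $\mathcal L_1$. Then
$$\Phi(g)=\sup_j\Phi(g_j)=\sup_{j,k}\Phi_k(g_j)=\sup_k\Phi_k(g_k).$$
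The sequence $(\Phi_k(g_k))$ is nondecreasing and lies in $\mathcal C_1$ by Proposition 1.3(ii). Hence $\Phi(g)\in\mathcal C_2$.

As $\Phi$ preserves monotone sequences and their limits, the inclusion for $\alpha>2$ follows by induction. For the last assertion, $f$ is convex, the case of rank zero is trivial, and that of rank one is Proposition 1.3(ii). $\square$

**Proposition 2.2.** *If $f:\mathbb R^n\to\overline{\mathbb R}$ is a convex Borel function whose domain has dimension at most two, then $\operatorname{crank}f=\operatorname{rank}f$.*

**Proof.** Let $D=\operatorname{cl}(\operatorname{dom}f)$. There are at most countably many edges $I_1,I_2,\dots$ of $D$ contained in $\operatorname{rbd}D$, and $V=(\operatorname{rbd}D)\setminus\bigcup_jI_j$ is a $G_\delta$ set of extreme points of $D$. Put
$$\Phi_k(g)=\begin{cases}f&\text{on }I_1\cup\dots\cup I_k,\\ \max\{\bar f,g\}&\text{on }V,\\ \bar f&\text{elsewhere.}\end{cases}$$
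This is the supremum of $\bar f$ and of functions obtained by raising $\bar f$ on faces of $D$, so it is convex. The maps $\Phi_k$ preserve the order and increase with $k$. Their supremum commutes with pointwise limits and fixes $f$.

The set $\{\Phi_k(g)<c\}$ is the intersection of
$$\{\bar f<c\},\qquad(\mathbb R^n\setminus V)\cup\{g<c\},\qquad(\mathbb R^n\setminus I_j)\cup(I_j\cap\{f<c\})\quad(j\le k).$$
Since $I_j\cap\{f<c\}$ is an interval, all these sets are $F_\sigma$ when $g\in\mathcal L_1$. So Lemma 2.1 applies. $\square$

In three dimensions there may be uncountably many edges, and an endpoint may be shared by uncountably many of them. The operator has to make the value on an edge compatible with the values at its endpoints, while each value depends on only finitely many values of $g$. We achieve this by letting a shared endpoint control its edges, and letting an edge control its unshared endpoints.

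**Theorem 2.3.** *If $n\le3$ and $f:\mathbb R^n\to\overline{\mathbb R}$ is an evenly convex Borel function, then $\operatorname{crank}f=\operatorname{rank}f$.*

**Proof.** By Proposition 2.2, we may assume that $n=3$ and that $\operatorname{dom}f$ has interior points. The set $G=\operatorname{dom}\bar f$ is convex and $\sigma$-compact. All faces below are faces of $G$.

*Step 1: the faces.* Let $P$ be a two-dimensional face and $x\in\operatorname{rint}P$. The plane $\operatorname{aff}P$ supports $G$, and $G$ contains a half-ball centred at $x$ with its base in that plane. Thus $\operatorname{rint}P$ is open in $\operatorname{bd}G$. It follows that there are at most countably many two-dimensional faces, and that removing their relative interiors from $\operatorname{bd}G$ leaves a closed set $\Sigma$. Let $P_1,P_2,\dots$ be those two-dimensional faces which miss $\operatorname{dom}f$.

The set
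$$S=\{(a,b)\in G\times G\mid a\ne b,\ (a+b)/2\in\Sigma\}$$
is $\sigma$-compact, and it consists of the pairs of distinct points lying on a common edge. For $s\in S$, let $\ell(s)$ be the line through the two points. The corresponding edge is $I(s)=G\cap\ell(s)$.

Let $W$ be the set of points which belong to two different edges. It is $\sigma$-compact, being a projection of
$$\{(x,s,s')\in G\times S\times S\mid x\in\ell(s)\cap\ell(s'),\ \ell(s)\text{ is not parallel to }\ell(s')\}.$$
The points of $W$ are extreme, so each edge contains at most two of them.

Write $S$ as a union of compact sets $S_1,S_2,\dots$ such that, for each $j$, one plane $H_j$ strictly separates $a$ from $b$ for all $(a,b)\in S_j$. The point $m_j(s)$ where $\ell(s)$ meets $H_j$ depends continuously on $s\in S_j$. For an edge $I$, let $j(I)$ be the least $j$ such that $I=I(s)$ for some $s\in S_j$, and let $m(I)\in\operatorname{rint}I$ be the point where $I$ meets $H_{j(I)}$.

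*Step 2: the operators.* The function $h=\max\{\bar f,0\}$ is lsc, and it is finite on $G$. Given $g:\mathbb R^3\to\overline{\mathbb R}$, put
$$u(x)=\ln\max\{g(x)-h(x),0\}\in\overline{\mathbb R}\qquad(x\in G)$$
and, for every edge $I$,
$$u(I)=\min\{u(y)\mid y\in\{m(I)\}\cup(I\cap W)\}.$$
Let $\Phi_k(g)=+\infty$ outside $G$. For $x\in G$, let $\Phi_k(g)(x)$ be the supremum of the following quantities:

(a) $\bar f(x)$;

(b) $u(x)$, if $x$ is an extreme point;

(c) $u(I)$, for each edge $I\ni x$ with $j(I)\le k$;

(d) $+\infty$, if $x\in P_1\cup\dots\cup P_k$.

Each of (b), (c) and (d) raises $\bar f$ on faces by means of constants, so $\Phi_k(g)$ is convex. The maps $\Phi_k$ preserve the order and increase with $k$.

If $x\in W$, the quantities (c) do not exceed (b) and can be omitted. If $x\notin W$, at most one edge contains $x$. Hence $\Phi(g)(x)=\sup_k\Phi_k(g)(x)$ is a continuous function of the values of $g$ at finitely many points determined by $x$. In particular, $\Phi$ commutes with pointwise limits.

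*Step 3: $\Phi(f)=f$.* For $g=f$, Proposition 1.1 gives $u=-\infty$ on $\operatorname{dom}f$, while $u=+\infty$ on $G\setminus\operatorname{dom}f$.

Let $x\in\operatorname{dom}f$. If an edge $I$ contains $x$, then $m(I)\in\operatorname{dom}f$ by Corollary 1.2. So the quantities (b) and (c) equal $-\infty$, (d) does not occur, and $\Phi(f)(x)=\bar f(x)=f(x)$.

Let $x\in G\setminus\operatorname{dom}f$. By Corollary 1.2, the smallest face containing $x$ misses $\operatorname{dom}f$. It is a point, an edge or one of the $P_j$. Accordingly, (b), (c) or (d) gives $\Phi(f)(x)=+\infty$. Outside $G$ both functions equal $+\infty$.

*Step 4: $\Phi_k(\mathcal L_1)\subset\mathcal L_1$.* Let $g\in\mathcal L_1$ and $c\in\mathbb R$. The set
$$U=\{x\in G\mid u(x)<c\}=G\cap\bigcup_{q\in\mathbb Q}\big(\{g<q\}\cap\{h>q-e^c\}\big)$$
is $\sigma$-compact. Therefore so is
$$S_j'=\{s\in S_j\mid j(I(s))<j,\ \text{ or }\ m_j(s)\in U,\ \text{ or }\ \ell(s)\cap W\cap U\ne\emptyset\},$$
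where the first alternative defines a compact set. The set $N$ of non-extreme points of $G$ is also $\sigma$-compact, as it consists of the midpoints of pairs of distinct points of $G$.

We claim that $\{\Phi_k(g)<c\}$ is the intersection of the two sets
$$\{\bar f<c\}\setminus\bigcup_{j\le k}\operatorname{aff}P_j,\qquad N\cup U\tag{1}$$
and the $k$ sets
$$\Big(\mathbb R^3\setminus\bigcup_{s\in S_j}\ell(s)\Big)\cup W\cup\bigcup_{s\in S_j'}\ell(s)\qquad(j\le k).\tag{2}$$
Indeed, the sets (1) account for (a), (b) and (d). Let $x$ belong to both. If $x\in W$, or if $x$ lies on no edge, then (c) imposes no further condition and $x$ belongs to all the sets (2). Otherwise $x$ lies on exactly one edge $I$. It then belongs to all the sets (2) if and only if $j(I)>k$ or $u(I)<c$. This proves the claim.

The union of the lines $\ell(s)$ over a compact subset of $S$ is closed. So the sets (1) and (2) are $F_\sigma$, and $\Phi_k(g)\in\mathcal L_1$. Lemma 2.1 completes the proof. $\square$

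In Klee's original setting we obtain the following statement, in which steps are counted as in the definition of $\mathcal L_\alpha$.

**Corollary 2.4.** *Let $C$ be a convex subset of $\mathbb R^2$ or an evenly convex subset of $\mathbb R^3$. If $C$ is obtained from compact sets in $\alpha$ steps of countable increasing unions and decreasing intersections, then it is obtained from compact convex sets in $\alpha$ such steps.*

**Proof.** A convex $\sigma$-compact set is an increasing union of compact convex sets, which settles the case $\alpha\le1$. For $f=\delta_C$, the operators $\Phi_k$ constructed above take indicator functions to indicator functions. So the proof of Lemma 2.1 applies to sets word for word. $\square$

The operators also apply to limits that are not monotone. Define the *convex Baire classes* by iterating pointwise sequential limits from the real-valued convex functions, just as the Baire classes are defined from the real-valued continuous ones.

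**Corollary 2.5.** *Let $f$ be a convex function on $\mathbb R^2$ or an evenly convex function on $\mathbb R^3$, of Baire class $\alpha\ge1$. Then $f$ is of convex Baire class $1+\alpha$. In particular, it is of convex Baire class $\alpha$ if $\alpha$ is infinite.*

**Proof.** A proper lsc convex function is a countable supremum of affine functions. An improper one is either identically $+\infty$ or the limit of $k^2\operatorname{dist}(\cdot,K)-k$, where $K$ is its domain. So $\mathcal C_1$ is contained in the second convex Baire class. Functions of Baire class one belong to $\mathcal L_1$ by Proposition 1.3(i), and the case $\alpha=1$ follows from Proposition 1.3(ii).

In both constructions each $\Phi_k$ commutes with pointwise limits. By induction, it maps Baire class $\beta\ge1$ into convex Baire class $1+\beta$. Moreover, for each $x$ there is $k(x)$ such that $\Phi_k(g)(x)=\Phi(g)(x)$ for all $g$ and all $k\ge k(x)$. Thus, if $\alpha\geq2$ and $f=\lim g_k$ with each $g_k$ of class less than $\alpha$, then $f=\Phi(f)=\lim\Phi_k(g_k)$ is of convex Baire class $1+\alpha$. $\square$

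The next example shows that Theorem 2.3 fails for convex functions on $\mathbb R^3$. In the spirit of [4], it hides a complicated Borel set in the boundary of a convex $G_\delta$ set. Here and below, products such as $2\beta$ are ordinal products, so that $2(\beta+1)=2\beta+2$.

**Example 2.6.** Let $\alpha$ be a countable ordinal. We construct a bounded convex $G_\delta$ set $C\subset\mathbb R^3$ with $\delta_C\notin\mathcal Q_\alpha$.

Choose a Borel subset $P$ of the unit circle $\mathbb T$ which is not of class $\boldsymbol\Sigma^0_{2\alpha+3}$ [5, 22.4]. Every Borel subset of $\mathbb T$ is the image of a closed subset of the space of irrationals under a continuous bijection [5, 13.7]. Applying this to $P$ and to its complement, we obtain a $G_\delta$ set $M\subset\,]0,1[\,\setminus\{1/2\}$ and a continuous bijection $\pi:M\to\mathbb T$ such that $t=\pi^{-1}$ satisfies $\{t<1/2\}=P$. By [5, 24.3], $t$ is not of Baire class $2\alpha+2$. Let
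$$C=\{(x,s)\in\mathbb R^2\times\mathbb R\mid\|x\|<1,\ 0<s<1\}\cup\{(\pi(s),s)\mid s\in M\}.$$
This is a $G_\delta$ set. It is convex, because the open segment between two of its points lies in the open cylinder.

We claim that for each $g\in\mathcal Q_\beta$ there is $J:\mathbb T\to[0,1]$ of Baire class $2\beta+2$ such that $g(\theta,\cdot)$ is nonincreasing on $[0,J(\theta)[$ and nondecreasing on $]J(\theta),1]$, for all $\theta\in\mathbb T$.

For $\beta=0$, let $J(\theta)$ be the largest minimizer of $g(\theta,\cdot)$ on $[0,1]$. The monotonicity follows from quasiconvexity. For $0<c\le1$ we have
$$\{J<c\}=\Big\{\theta\ \Big|\ \min_{[0,1]}g(\theta,\cdot)<\min_{[c,1]}g(\theta,\cdot)\Big\}.$$
Both minima are lsc in $\theta$, so this set is $F_\sigma$ and $J$ is of Baire class two. If $g=\lim g_k$ with each $g_k$ in an earlier class, the corresponding functions $J_k$ are of Baire class $2\beta$, and $J=\limsup J_k$ has the required properties. This proves the claim.

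For $g=\delta_C$, the monotonicity conditions force $J=t$. Hence $\delta_C\notin\mathcal Q_\alpha$.

## 3. Functions of four or more variables

The proof of Theorem 2.3 rests on the fact that an edge has at most two endpoints. In $\mathbb R^4$ there is room for uncountably many two-dimensional faces, and their incidences with extreme points can be very intricate. We first show that finite trees of incidences can be realized, and unfolded by arbitrarily small perturbations.

Let $\Gamma$ be a bipartite graph, with its two classes of nodes. A *realization* of $\Gamma$ assigns to each node $x$ three vectors $u_x,v_x,w_x\in\mathbb R^5$ such that $\Pi_x=\operatorname{span}\{v_x,w_x\}$ has dimension two and:

(R1) $u_x\perp\Pi_x$, and $\langle u_x,v_y\rangle>0$ for every $y\ne x$ in the class of $x$;

(R2) if $x$ and $y$ are adjacent, then $\Pi_x\perp\Pi_y$ and $\langle u_x,u_y\rangle>0$;

(R3) if $x$ and $y$ lie in different classes and are not adjacent, then $\langle v_x,v_y\rangle>0$.

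These vectors will be homogeneous coordinates in $\mathbb R^4$. A node of one class will represent a point $v_x$, a line $\Pi_x$ through it, and a functional $u_x$ exposing it. A node of the other class will represent a face, lying in the plane $\Pi_x^\perp$, exposed by $v_x$ and containing the point $u_x$. The definition itself is symmetric in the two classes.

**Lemma 3.1.** *Let $r:\Gamma'\to\Gamma$ be a map between finite trees which takes adjacent nodes to adjacent nodes. Given a realization of $\Gamma$ and $\eta>0$, there is a realization of $\Gamma'$ in which the vectors of each node $x$ are within $\eta$ of the corresponding vectors of $r(x)$.*

**Proof.** We use induction on the number of nodes of $\Gamma'$. If $r$ is injective, it identifies $\Gamma'$ with a subtree of $\Gamma$. A subtree is an induced subgraph, so we can restrict the given realization.

Otherwise there are nodes $y_1\ne y_2$ with a common neighbour $e$ and $r(y_1)=r(y_2)$. For if not, $r$ would take paths to walks without backtracking, and such a walk in a tree has distinct ends. Identifying $y_1$ and $y_2$ to a single node $y$ gives a smaller tree $\Gamma''$ through which $r$ factors. By induction, $\Gamma''$ has a realization within $\eta/2$ of the given one. It remains to separate $y_1$ from $y_2$.

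Put $v=v_y$, $w=w_y$ and $u=u_e$. These vectors are linearly independent, because $u_y$ is orthogonal to $v$ and $w$, while $\langle u_y,u\rangle>0$. For $s\in\mathbb R$, let $M_s$ be the linear map which is the identity on $\{u,v,w\}^\perp$ and satisfies
$$M_sv=v+sw+\tfrac12s^2u,\qquad M_sw=w+su,\qquad M_su=u.$$
Then $M_s^{-1}=M_{-s}$.

Call *primal* the vectors $v_x,w_x$ with $x$ in the class of $y$, and the vectors $u_x$ with $x$ in the class of $e$. Call the other vectors *dual*. Every inner product in (R1)–(R3) pairs a primal vector with a dual one.

Give each node of $\Gamma'$ the vectors of its image in $\Gamma''$. Let $B$ be the component of $\Gamma'\setminus\{e\}$ containing $y_2$. For the nodes in $B$, apply $M_s$ to the primal vectors and $M_{-s}^{\top}$ to the dual ones. We check that this is a realization for all small $s\ne0$.

The conditions involving only nodes of $B$, or only nodes outside $B$, are unchanged. The only adjacent pair with exactly one node in $B$ is $\{y_2,e\}$. It satisfies (R2), since the new $\Pi_{y_2}$ lies in $\operatorname{span}\{u,v,w\}\subset\Pi_e^\perp$ and $\langle M_{-s}^\top u_y,u\rangle=\langle u_y,u\rangle>0$.

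All the remaining conditions are strict inequalities. They hold at $s=0$, and hence for small $s$, except for the following ones:

- (R1) for the pair $y_1,y_2$, in either order;
- (R3) for one of $y_1,y_2$ and a neighbour $e'\ne e$ of the other.

Each of these has the form $\langle a,M_{\pm s}v\rangle>0$, where $a=u_y$ or $a=v_{e'}$ in the realization of $\Gamma''$. In both cases $a\perp\Pi_y$ and $\langle a,u\rangle>0$, by (R1) and (R2). Therefore
$$\langle a,M_{\pm s}v\rangle=\tfrac12s^2\langle a,u\rangle>0.$$
For $s$ small enough, no vector has moved by more than $\eta/2$. $\square$

We now describe the trees to which the lemma will be applied. A *system* consists of a finite set of nodes, each with a *sort* in $\{0,1,2,3\}$, and a set of *blocks* $(x_0,x_1,x_2,x_3)$, where $x_i$ is a node of sort $i$. We require that the pairs $\{x_0,x_i\}$, $i=1,2,3$, taken over all blocks, be distinct and be the edges of a tree on the set of nodes. One class of this tree is formed by the nodes of sort $0$.

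Each block has a *tag*, which is an ordinal, and an *owner*, which is one of its four nodes. The *depth* $d(x)$ of a node is the number of blocks it owns.

Let $T(x)$ be the smallest subsystem which contains $x$ and contains, with each of its nodes, all the blocks owned by that node. Within $T(x)$, the node $x$ belongs only to blocks that it owns. Indeed, suppose that a node $x'\neq x$ of $T(x)$ owned a block containing $x$. Together with a shortest chain of owned blocks leading from $x$ to $x'$, this block would produce a cycle in the tree.

Fix a countable ordinal $\tau>0$. We build systems $\mathcal S_0\subset\mathcal S_1\subset\cdots$, with node sets $X_m$ and trees $\Gamma_m$, and maps $r_m:X_{m+1}\to X_m$. The system $\mathcal S_0$ is a single block with tag $\tau$ and an arbitrary owner.

At step $m$ we perform a *task* $(b,i,\gamma)$. Here $b=(x_0,\dots,x_3)$ is a block of $\mathcal S_m$, $i$ is a sort, and $\gamma$ is an ordinal smaller than the tag of $b$. The task is performed as follows.

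1. Choose a sort $j_0\ne i$ and put $\tilde x_{j_0}=x_{j_0}$.
2. For each $j\ne j_0$, add a new disjoint copy of $T(x_j)$, with its tags and owners, and let $\tilde x_j$ be the copy of $x_j$ in it.
3. Add the block $\tilde b=(\tilde x_0,\dots,\tilde x_3)$, with tag $\gamma$ and owner $\tilde x_i$.

The new block joins four disjoint trees into one, so the result $\mathcal S_{m+1}$ is a system. Let $r_m$ fix $X_m$ and send each copy to its original. The following properties are immediate.

(P1) The map $r_m$ preserves sorts and takes blocks to blocks. It preserves the tag and the owner of every block other than $\tilde b$.

(P2) Every block owned by $r_m(x)$ is the image of a block with the same tag owned by $x$.

(P3) We have $d(x)=d(r_m(x))$ for $x\ne\tilde x_i$, and $d(\tilde x_i)=d(x_i)+1$. The node $\tilde x_i$ owns all the blocks of $\mathcal S_{m+1}$ that contain it.

Only countably many tasks arise, so we can arrange that each of them is performed at infinitely many steps.

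Let $X$ be the inverse limit, that is, the space of sequences $x=(x(m))_{m\ge0}$ with $x(m)\in X_m$ and $r_m(x(m+1))=x(m)$. It is compact and metrizable, and the cylinders $\{x\mid x(m)=z\}$ form a base. Each point of $X$ has a sort. We identify a node of $X_m$ with the sequence that equals it from index $m$ on. In this way the nodes form a dense subset of $X$, and the blocks become points of $X^4$.

Two points $x,y\in X$ are *adjacent* if $x(m)$ and $y(m)$ are adjacent in $\Gamma_m$ for all $m$. By (P3), the sequence $d(x(m))$ is nondecreasing. Hence
$$A=\{x\in X\mid d(x(m))\to\infty\}$$
is a $G_\delta$ subset of $X$, and in particular a Baire space.

**Lemma 3.2.** *The following statements hold:*

(i) *No two points of $A$ are adjacent.*

(ii) *Let $V_0,\dots,V_3\subset X$ be open, and suppose that $V_0\times\dots\times V_3$ contains a block with tag greater than $\gamma\ge1$. Let $i$ be a sort and let $O\subset X$ be open with $A\cap V_i\subset\operatorname{cl}O$. Then $V_0\times\dots\times V_3$ contains a block with tag $\gamma$ whose node of sort $i$ lies in $O$.*

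(iii) *The nodes of a block with tag at least $2$ belong to $\operatorname{cl}A$.*

**Proof.** (i) Let $x$ and $y$ be adjacent. For each $m$, exactly one block $b_m$ of $\mathcal S_m$ contains both $x(m)$ and $y(m)$, and $r_m(b_{m+1})=b_m$. The tags of the $b_m$ do not increase, and they decrease whenever $b_{m+1}$ is the block $\tilde b$ of step $m$. This can happen only finitely often.

By (P1), the owner of $b_m$ therefore has a fixed sort for all large $m$. By (P3), $d(x(m+1))>d(x(m))$ is possible only if $x(m+1)$ owns $b_{m+1}$, and the same holds for $y$. As $x$ and $y$ have different sorts, at most one of them belongs to $A$.

(ii) Let $b=(x_0,\dots,x_3)$ be the given block. Choose a step $m$ at which $(b,i,\gamma)$ is performed, so late that $\{x\mid x(m)=x_j\}\subset V_j$ for all $j$. Put
$$Z=\{x\in X\mid x(m+1)=\tilde x_i\}\subset V_i.$$
By repeated use of (P2), every node in $Z$ owns a block with tag $\gamma$ whose image in $\mathcal S_{m+1}$ is $\tilde b$. Such a block lies in $V_0\times\dots\times V_3$.

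We show next that $Z$ meets $A$. Let $z\in Z$ be a node, and let $b'$ be a block with tag $\gamma$ owned by $z$. Since $\gamma\ge1$, the task $(b',i,0)$ is performed at arbitrarily late steps. Each time, it creates a node which maps to $z$ and has depth $d(z)+1$. Starting from $\tilde x_i$ and iterating, we obtain a point of $Z\cap A$.

Consequently, the open set $Z\cap O$ is not empty. It contains a node, and this node owns the required block.

(iii) Suppose that the node of sort $i$ has an open neighbourhood $V_i$ missing $A$. Then (ii), with $\gamma=1$, $O=\emptyset$ and $V_j=X$ for $j\neq i$, gives a contradiction. $\square$

**Theorem 3.3.** *For every countable ordinal $\alpha$ there is a bounded evenly convex set $C\subset\mathbb R^4$, which is the intersection of an $F_\sigma$ set and a $G_\delta$ set, such that $\delta_C\notin\mathcal Q_\alpha$.*

**Proof.** Carry out the preceding construction with $\tau=4(\alpha+1)$. Let $E\subset X$ be the set of points of sort $0$, and let $Y=X\setminus E$. Both sets are compact.

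*Step 1: a realization of $X$.* Choose unit vectors $a_1,a_2,a_3\in\mathbb R^2$ with sum zero, and unit vectors $a_i'\perp a_i$. The tree $\Gamma_0$, with nodes $x_0,\dots,x_3$, is realized by
$$v_{x_0}=(0,0,0,1,0),\qquad w_{x_0}=(0,0,1,0,0),\qquad u_{x_0}=(0,0,0,0,1),$$
$$v_{x_i}=(a_i,0,0,1),\qquad w_{x_i}=(a_i',0,0,0),\qquad u_{x_i}=(-a_i,0,0,1)\qquad(i=1,2,3).$$
The vectors $v_{x_1},v_{x_2},v_{x_3}$ are independent, and $u_{x_0}$ is their average.

Given a realization of $\Gamma_m$, choose $\eta_m>0$ so small that moving its vectors by at most $2\eta_m$ preserves its strict inequalities and the independence of each pair $v_x,w_x$. For $m\ge1$ we also require $\eta_m\le\eta_{m-1}/2$. For $m=0$ we also require that, after any such perturbation:

- the last coordinates of $u_{x_0},v_{x_1},v_{x_2},v_{x_3}$ are positive;
- $v_{x_1},v_{x_2},v_{x_3}$ are independent and, if $u_{x_0}$ lies in their span, its coefficients are positive.

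Then use Lemma 3.1, applied to $r_m$, to realize $\Gamma_{m+1}$ within $\eta_m$.

For $x\in X$, the vectors of $x(m)$ in the $m$-th realization converge, uniformly in $x$. From now on $u_x,v_x,w_x$ denote the limits. They depend continuously on $x$ and are within $2\eta_m$ of their $m$-th approximations.

These vectors realize the graph on $X$, with classes $E$ and $Y$. The orthogonality relations pass to the limit. Each strict inequality is inherited from a finite stage, because distinct points are distinct at some stage and nonadjacent points are nonadjacent at some stage.

Define a continuous map $p:X\to\mathbb R^4$ by requiring $(p(y),1)$ to be a positive multiple of $v_y$ for $y\in Y$, and $(p(e),1)$ to be a positive multiple of $u_e$ for $e\in E$. For any block $(x_0,\dots,x_3)$, the vectors $u_{x_0},v_{x_1},v_{x_2},v_{x_3}$ lie in the three-dimensional space $\Pi_{x_0}^\perp$. By the choice of $\eta_0$,
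$$p(x_0)\in\operatorname{conv}\{p(x_1),p(x_2),p(x_3)\}.\tag{3}$$

*Step 2: the set $C$.* Let $D=\operatorname{conv}p(Y)$, a compact set. Consider the affine functions on $\mathbb R^4$ given by
$$\varphi_e(\xi)=\langle v_e,(\xi,1)\rangle\quad(e\in E),\qquad\psi_y(\xi)=\langle u_y,(\xi,1)\rangle\quad(y\in Y).$$
By (R1)–(R3), they are nonnegative on $D$. Moreover, $p$ is injective on $Y$, the only zero of $\psi_y$ in $D$ is $p(y)$, and
$$F_e:=\{\xi\in D\mid\varphi_e(\xi)=0\}=\operatorname{conv}\{p(y)\mid y\text{ is adjacent to }e\}.$$
Likewise, $F_e\cap F_{e'}$ is the convex hull of the points $p(y)$ with $y$ adjacent to both $e$ and $e'$. If $e\ne e'$, there is at most one such $y$, since two of them would give a cycle of length four in some $\Gamma_m$. Thus each point of $D\setminus p(Y)$ lies in at most one $F_e$.

Define the bounded evenly convex set
$$C=\{\xi\in D\mid\varphi_e(\xi)>0\text{ for all }e\in E\cap A,\ \ \psi_y(\xi)>0\text{ for all }y\in Y\setminus A\}.$$
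By Lemma 3.2(i), and since $\varphi_e(p(e))=0$, we have
$$p(Y\cap A)\subset C,\qquad p(E\cap A)\cap C=\emptyset.\tag{4}$$

A point $p(y)$, $y\in Y$, belongs to $C$ exactly when $y\in A$. A point of $D\setminus p(Y)$ belongs to $C$ exactly when it lies in no $F_e$ or lies in an $F_e$ with $e\notin A$. Therefore
$$C=\big(D\setminus p(Y\setminus A)\big)\cap\Big(p(Y)\cup\Big(D\setminus\bigcup_{e\in E}F_e\Big)\cup\bigcup_{e\in E\setminus A}F_e\Big).$$
The set $X\setminus A$ is $\sigma$-compact, and $\bigcup_{e\in K}F_e$ is compact for every compact $K\subset E$. So the first set on the right is $G_\delta$ and the second is $F_\sigma$.

*Step 3: the lower bound.* Say that a function $g:\mathbb R^4\to\overline{\mathbb R}$ *splits* a block $(x_0,\dots,x_3)$ if there are open neighbourhoods $V_i$ of $x_i$ in $X$ such that
$$\begin{aligned}g\circ p&>1\quad\text{on a comeagre subset of }A\cap V_0,\\ g\circ p&<1\quad\text{on a comeagre subset of }A\cap V_i\quad(i=1,2,3).\end{aligned}\tag{5}$$
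Category is always relative to $A$. By (4), $\delta_C$ splits the initial block, whose tag is $4(\alpha+1)$. It therefore suffices to prove, by induction on $\beta\le\alpha$, that *no function in $\mathcal Q_\beta$ splits a block with tag at least $4(\beta+1)$*. Suppose that $g\in\mathcal Q_\beta$ splits such a block, with $V_0,\dots,V_3$ as in (5).

Let $\beta=0$. Since $g\circ p$ is lsc, we have $g\circ p\le1$ on $V_i\cap\operatorname{cl}A$ for $i=1,2,3$. Also, $O=\{g\circ p>1\}$ is open and its closure contains $A\cap V_0$. By Lemma 3.2(ii), there is a block $(x_0',\dots,x_3')\in V_0\times\dots\times V_3$ with tag $2$ and $x_0'\in O$. By Lemma 3.2(iii), $g(p(x_i'))\le1$ for $i=1,2,3$. Now (3) and quasiconvexity give $g(p(x_0'))\le1$, a contradiction.

Let $\beta>0$, and write $g=\lim g_k$ with $g_k\in\mathcal Q_{\beta_k}$ and $\beta_k<\beta$. Consider the Borel sets
$$\begin{aligned}B_{0,l}&=\{x\in A\mid g_k(p(x))>1\text{ for all }k\ge l\},\\ B_{i,l}&=\{x\in A\mid g_k(p(x))<1\text{ for all }k\ge l\}\qquad(i=1,2,3).\end{aligned}$$
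Let $O_i$ be the union of the open sets $V\subset V_i$ for which some $B_{i,l}$ is comeagre in $A\cap V$. By (5), $\bigcup_lB_{i,l}$ is comeagre in $A\cap V_i$. So in every nonempty open subset of $A\cap V_i$ some $B_{i,l}$ is nonmeagre, and it is then comeagre in a smaller nonempty open subset [5, 8.26]. Hence $A\cap V_i\subset\operatorname{cl}O_i$.

Apply Lemma 3.2(ii) with $i=0$, $O=O_0$ and $\gamma=4\beta+3$. The node of sort $0$ of the new block has an open neighbourhood $V_0'\subset V_0$ such that some $B_{0,l}$ is comeagre in $A\cap V_0'$. Replace $V_0$ by $V_0'$, and repeat the argument for $i=1,2,3$, with $\gamma=4\beta+2,\ 4\beta+1,\ 4\beta$ respectively.

We end with a block with tag $4\beta$ in a product $V_0'\times\dots\times V_3'$, and with an index $l$ such that $B_{i,l}$ is comeagre in $A\cap V_i'$ for all $i$. Then $g_l$ splits this block. As $4\beta\ge4(\beta_l+1)$, this contradicts the induction hypothesis. $\square$

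We can now give the complete answer announced in the Introduction.

**Theorem 3.4.** *Let $n\ge1$.*

(i) *The equality $\operatorname{crank}f=\operatorname{rank}f$ holds for every evenly convex Borel function on $\mathbb R^n$ if and only if $n\le3$.*

(ii) *It holds for every convex Borel function on $\mathbb R^n$ if and only if $n\le2$.*

(iii) *If $n\ge3$, then for every countable ordinal $\alpha$ there is a bounded convex set $C\subset\mathbb R^n$ with $\operatorname{rank}\delta_C=2$ and $\alpha<\operatorname{crank}\delta_C<\omega_1$. If $n\ge4$, the set $C$ can be taken evenly convex.*

**Proof.** The sufficiency in (i) and (ii) is given by Theorem 2.3 and Proposition 2.2. The necessity follows from (iii).

To prove (iii), we may assume that $\alpha\ge2$. Place the set $C$ of Example 2.6, or of Theorem 3.3 if $n\ge4$, in a coordinate subspace of $\mathbb R^n$. This preserves convexity and even convexity. Restriction to a subspace preserves the classes $\mathcal Q_\beta$, so $\delta_C\notin\mathcal Q_\alpha$, and hence $\operatorname{crank}\delta_C>\alpha$. By Preiss's theorem, $\operatorname{crank}\delta_C<\omega_1$.

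In both cases $C$ is a decreasing intersection of a sequence of $F_\sigma$ sets, so that $\operatorname{rank}\delta_C\le2$. A smaller rank is excluded by Proposition 1.3(ii). $\square$
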